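**Highlights**

Claude

*Autonomous unpublished manuscript*

- The limit law of the likelihood ratio statistic for an unadmixed individual, for two populations and a bounded i.i.d. marker panel.
- A critical admixture time: if the alternative contains more recent times, every fixed critical value fails.
- A recalibrated test that reaches the sharp detection threshold when a subcritical admixture time is unknown.

# A Gumbel Limit for the Test of the Admixture Model against the Two-Population Linkage Model in Unadmixed Individuals

**Abstract.** We study the likelihood ratio statistic $\Lambda$ of the Admixture Model against the Linkage Model. The ancestry ranges over the whole simplex and the admixture time over a compact interval of $(0,\infty)$. The data are one haploid genome at $M$ markers, whose known distances and allele frequencies are i.i.d. and bounded away from degenerate values.

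For two populations and an unadmixed individual, we prove that $\Lambda-\log\log M$ converges in distribution, provided that the interval contains times below an explicit critical time. The limit is twice a Gumbel variable, with an explicit shift, minus an independent $\frac12\chi^2(0)+\frac12\chi^2(1)$ variable. A fixed critical value then rejects a true null hypothesis with probability tending to one, and this holds for any number of populations. For two populations we obtain a test of pointwise asymptotic level $\alpha$. It attains the sharp threshold for detecting a small ancestry proportion at almost every unknown subcritical time.

*Keywords: Linkage Model, Admixture Model, Hidden Markov Model, Likelihood Ratio Test, Gumbel Distribution*

## 1 Introduction

The Admixture Model (Pritchard et al., 2000) draws the origin of each allele independently from an ancestry vector $q$. In the Linkage Model (Falush et al., 2003), the origins form a Markov chain that is refreshed at rate $r$, the admixture time. Heinzel (2025a) proposed to choose between the models with a likelihood ratio test of

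$$H_0:\ r=\infty\qquad\text{against}\qquad H_1:\ r<\infty,$$

calibrated by the law $\frac12\chi^2(0)+\frac12\chi^2(1)$ of Self and Liang (1987). Her theory keeps $q$ away from the boundary of the simplex, while her implementation searches the whole simplex and a bounded range of $r$.

This leaves out the individuals who descend from a single population. They are common in applications, and they belong to both models, since $r$ has no effect on their genomes. For two populations and a bounded range of $r$, we will see that they alone determine the pointwise asymptotic level. We find the null law of the statistic for these individuals.

Boundary points of the Admixture Model are studied by Heinzel (2025b), and Dette et al. (2026) test for predominant ancestry in its interior. For Gaussian location mixtures, Hartigan (1985) discovered that the likelihood ratio statistic diverges. Bickel and Chernoff (1993) and Liu and Shao (2004) found its extreme value limit, and Hall and Stewart (2005) analysed the power. For hidden Markov models with unknown emission parameters, Gassiat and Keribin (2000) proved divergence. We know of no limit law for a diverging likelihood ratio statistic in a hidden Markov model.

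Here the emissions are known and the parameter space is compact, and the divergence arises as follows. For recent admixture, the score at an unadmixed individual has a power tail with the exponent of Kesten (1973) and Goldie (1991). The evidence for admixture therefore comes from a few stretches of about $\log M$ markers that happen to resemble the other population. Each value of $r$ selects stretches of its own length. This produces about $\sqrt{\log M}$ nearly independent chances of a false discovery.

The heavy tail at a fixed $r$ is not our main point. The same exponent governs certain random matrix products (Derrida and Hilhorst, 1983; Havret, 2019), and Battey et al. (2024) treat i.i.d. mixtures with heavy-tailed scores. Our contribution is the joint behaviour in $r$ and the resulting law of the maximum.

We first define the models and state the results. We then specialize them to equidistant panels and give the proofs.

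## 2 Models

There are $K\ge2$ populations and $M$ bi-allelic markers on one haploid chromosome. Marker $m$ has distance $d_m$ from its predecessor and allele frequency $p_{k,m}$ in population $k$. These quantities are known. We write $\mathbb S^K$ for the simplex and $e_k$ for its vertices.

**Definition 2.1 (Linkage Model and Admixture Model).** Under $\mathbb P_{q,r}$, the origin $Z_1$ has law $q\in\mathbb S^K$. With probability $e^{-rd_m}$ we set $Z_m=Z_{m-1}$, and otherwise $Z_m$ is drawn afresh from $q$. Given the origins, the observations $X_m\sim\mathrm{Ber}(p_{Z_m,m})$ are independent. The Admixture Model is the case $r=\infty$.

**Definition 2.2 (Test statistic).** For fixed $0<r_{\rm lb}<r_{\rm ub}<\infty$, let $\Theta=\mathbb S^K\times[r_{\rm lb},r_{\rm ub}]$ and

$$\Lambda=2\log\frac{\max_{(q,r)\in\Theta}\mathbb P_{q,r}(X_1,\dots,X_M)}{\max_{q\in\mathbb S^K}\mathbb P_{q,\infty}(X_1,\dots,X_M)}.$$

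This is the statistic of Heinzel (2025a), with the whole simplex in both maxima.

## 3 Main Results

**Assumption 3.1.**

- (A1) The vectors $(d_m,p_{1,m},\dots,p_{K,m})$ are i.i.d. with a known law.
- (A2) The distances lie in a compact subset of $(0,\infty)$, and the frequencies in a compact subset of $(0,1)$.
- (A3) $p_{1,m}\ne p_{2,m}$ with positive probability.

All probabilities include the draw of the panel. Identical, equidistant markers are a special case. Let $\mathbb P$ be the law for $q=e_1$, which does not depend on $r$, and put

$$W_m=\Big(\frac{p_{2,m}}{p_{1,m}}\Big)^{X_m}\Big(\frac{1-p_{2,m}}{1-p_{1,m}}\Big)^{1-X_m},\qquad A_m=A_m(r)=e^{-rd_m}W_m .$$

The *critical time* $r_c>0$ is the solution of $\mathbb E A_1(r_c)^2=1$. Since $\mathbb EA_1<1$, every $r\in(0,r_c)$ has a unique exponent $\kappa=\kappa(r)\in(1,2)$ with $\mathbb EA_1^\kappa=1$. With $\beta=1/\kappa$, define

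$$\mathcal C(r)=\frac{\kappa(r)-1}{2\pi}\sqrt{\beta(r)\beta''(r)},\qquad \mathcal C_1=\int_{[r_{\rm lb},r_{\rm ub}]\cap(0,r_c)}\mathcal C(r)\,dr .$$

We show in Section 5.4 that $\beta''>0$. Hence $\mathcal C_1>0$ exactly when $r_{\rm lb}<r_c$.

**Theorem 1 (Null law).** *Let Assumption 3.1 hold, let $K=2$ and let the true ancestry be $e_1$. If $r_{\rm lb}<r_c$, then*

$$\Lambda-\log\log M\ \Longrightarrow\ 2\log\mathcal C_1+2G-\max(N,0)^2,$$

*where $G$ is standard Gumbel, $N$ is standard normal, and the two are independent. If $r_{\rm lb}\ge r_c$, then $\Lambda-\log\log M\to-\infty$ in probability.*

Let $\mathcal C_2$ be the constant obtained by exchanging the two populations. Let $z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $2G-\max(N,0)^2$; for example, $z_{0.95}\approx5.62$. The *recalibrated test* rejects if

$$\Lambda>\log\log M+2\log\max(\mathcal C_1,\mathcal C_2)+z_{1-\alpha}.$$

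**Theorem 2 (Level).** *Let Assumption 3.1 hold.*

*(a) Let $K\ge2$ and $r_{\rm lb}<r_c$. Under $\mathbb P$ we have $\Lambda\ge\log\log M-O_{\mathbb P}(1)$. Every fixed critical value is thus exceeded with probability tending to one.*

*(b) Let $K=2$ and $\max(\mathcal C_1,\mathcal C_2)>0$. Under $\mathbb P_{q,\infty}$, the rejection probability of the recalibrated test has a limit of at most $\alpha$ for every fixed $q\in\mathbb S^2$. The limit is $\alpha$ at a vertex with the larger constant, and $0$ in the interior.*

**Theorem 3 (Power).** *Let Assumption 3.1 hold, let $K=2$, and let $\mathcal J\subset[r_{\rm lb},r_{\rm ub}]\cap(0,r_c)$ be a compact interval. The function $\mathcal K$ defined in (15) is bounded away from $0$ and $\infty$ on $\mathcal J$. For fixed $a>0$, define $q_M(r)=(1-\varepsilon,\varepsilon)$ by*

$$\mathcal K(r)\,M\varepsilon^{\kappa(r)}=\tfrac a2\log\log M .$$

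*(a) If $a>1$, the power of the recalibrated test at $(q_M(r),r)$ tends to one for all but countably many $r\in\mathcal J$.*

*(b) If $a<1$, every sequence of tests $\varphi_M$ satisfies $\int_{\mathcal J}|\mathbb E_{q_M(r),r}\varphi_M-\mathbb E\varphi_M|\,dr\to0$.*

## 4 Application to Equidistant Panels

Let $d_m=d$ and $\psi(s)=\log\mathbb EW_1^s$. Then $r_c=\psi(2)/(2d)$ and $rd=\psi(\kappa)/\kappa$. For $r_{\rm lb}<r_c$, a change of variables gives

$$\mathcal C_1=\frac1{2\pi}\int_{\kappa(r_{\rm lb})}^{\kappa(\min(r_{\rm ub},r_c))}\frac{s-1}{s}\sqrt{\frac{\psi''(s)}{s\psi'(s)-\psi(s)}}\,ds .$$

For example, $d=10^{-4}$ Morgans and $\mathbb EW_1^2=1.2$ give a critical time of about 900 generations.

## 5 Proofs of the Main Results

We replace the log-likelihood by a sum over independent blocks. We then cut the range of $r$ into windows, compute the probability of a high peak in one window, and combine the windows by Poisson approximation.

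Until Section 5.6, let $K=2$ and $q=(1-\varepsilon,\varepsilon)$. Write $L(\varepsilon,r)=d\mathbb P_{q,r}/d\mathbb P$ and $\ell=\log L$. Put $\lambda_m=e^{-rd_m}$, $\mu_m=1-\lambda_m$ and

$$x=\tfrac12\log\log M,\qquad T=\sqrt{\log(M/x)}\sim e^x,\qquad b=\lfloor M^\delta\rfloor,\qquad n=\lfloor M/b\rfloor .$$

The number $\delta\in(0,1/10)$ is chosen in Section 5.4.

Let $\mathcal R\subset(0,\infty)$ be a compact interval with $r_{\rm lb},r_{\rm ub},r_c$ in its interior. Unless stated otherwise, estimates hold for large $M$, with constants $c,C>0$ that are uniform in $r\in\mathcal R$. Let $\rho=\max_{\mathcal R}\mathbb EA_1<1$, and take $k_M=O(\log M)$ with $\rho^{k_M}\le M^{-10}$.

The function $\kappa$ is increasing and analytic, and it extends slightly beyond $r_c$. Fix $r_1>r_c$ with $\kappa(r_1)\le3$, and fix $1<\kappa_0<\kappa(\min\mathcal R)$. We use

$$\omega_1(u)=\min(u^2,|u|),\qquad\omega(u)=\min(u^2,|u|^{\kappa_0}),\qquad f(u)=(1+u^2)^{\kappa_0/2}-1 .$$

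The function $f$ is convex, $f\asymp\omega$, and $f(a+u)-f(a)-f'(a)u\le C\omega(u)$. Telescoping shows that martingale differences $\Delta_m$ satisfy

$$\mathbb E\,\omega\Big(\sum\Delta_m\Big)\le C\sum\mathbb E\,\omega(\Delta_m).\tag{1}$$

We also use three standard inequalities:

- von Bahr–Esseen: $\mathbb E|\sum\Delta_m|^s\le2\sum\mathbb E|\Delta_m|^s$ for $1\le s\le2$.
- Rosenthal: $\mathbb E|\sum\Delta_m|^l\le C_l[(\sum\mathbb E\Delta_m^2)^{l/2}+\sum\mathbb E|\Delta_m|^l]$ for independent centred terms and $l\ge2$.
- Morrey: on a planar rectangle, the $W^{1,l}$ norm with $l>2$ controls the Hölder norm of order $1-2/l$.

### 5.1 The Score of a Block

On the markers $1,\dots,b$, define

$$Y_0=0,\quad R_m=\lambda_mY_{m-1}+\mu_m,\quad Y_m=W_mR_m,\quad S_m=\sum_{j\le m}(W_j-1)R_j,\quad S=S_b .$$

Then $(S_m)$ is a martingale. A *tract* is an interval $I=[i,j]\subset[1,b]$. Its weight is $\xi_I=\mu_iW_iA_{i+1}\cdots A_j\,\mu_{j+1}$, where $\mu_{b+1}$ is read as $1$. Expanding the recursion gives

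$$S=\Sigma-\sum_{m\le b}\mu_m,\qquad\Sigma=\sum_I\xi_I,\qquad\xi_I\asymp\prod_{m\in I}A_m.\tag{2}$$

Let $\Pi_j=A_1\cdots A_j$ and $Y_*=\sum_{j\ge1}\Pi_j$. Both $R_m$ and $Y_m$ are stochastically dominated by $CY_*$.

**Lemma 5.1 (Tails).**

*(a) For $r\le r_1$, we have $\mathbb P(Y_*>u)\asymp u^{-\kappa}$ if $u\ge1$, and $\mathbb P(\Sigma>u)\ge cbu^{-\kappa}$ if $b\le u\le M^2$.*

*(b) For all $\varepsilon>0$, we have $\mathbb E\omega(\varepsilon S)\le Cb\,\mathbb E\omega(\varepsilon Y_*)$. If $M^{-2}\le\varepsilon\le1/b$, then $\mathbb E\omega_1(\varepsilon S)\ge cb\,\mathbb E\omega(\varepsilon Y_*)$.*

*(c) For all but countably many $r<r_c$, there is $c_*(r)>0$ such that $\mathbb P(\Sigma>u)\sim c_*(r)\,bu^{-\kappa}$ whenever $b^2\le u=u_M\le M^2$.*

Part (c) is a variant of the large deviation theorem of Buraczewski et al. (2013). Our proof uses the telescoping idea found in Bartkiewicz et al. (2011).

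*Proof.* (a) Let $\mathcal N(u)$ count the $j\ge1$ with $\Pi_j>u$. Since $\Pi_j^\kappa$ is a martingale, a level $u\ge1$ is exceeded with probability at most $u^{-\kappa}$. The first exceedance is at most $Cu$. Restarting there and using $\mathbb E\Pi_j\le\rho^j$ gives

$$\mathbb P(\mathcal N(u)>i)\le Cu^{-\kappa}\rho^i .$$

For $u<1$ this follows directly from Markov's inequality. Hence $\sum_j\min(\Pi_j,u)=\int_0^u\mathcal N$ has $L^4$ norm at most $Cu^{1-\kappa/4}$. This gives the upper bound.

For the lower bounds, cut the markers into i.i.d. *runs*. A run ends when the product of its $A_m$ first drops below $1/2$. Its length exceeds $j$ with probability at most $2\rho^j$. So the block contains $\lfloor cb\rfloor$ complete runs, outside an event of probability $e^{-cb}$. By optional stopping, the product exceeds $u\ge1$ during a given run with probability at least $cu^{-\kappa}$. Both lower bounds follow.

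(b) The upper bound is (1). For the lower bound, consider a centred martingale with final value $D$ and quadratic variation $[D]$. It satisfies $\mathbb P([D]>u^2)\le3\mathbb E|D|/u$ (Burkholder, 1973). Apply this to the centred version of $D1_{|D|>1}$, and apply the $L^2$ isometry to that of $D1_{|D|\le1}$. We obtain $\mathbb E\min(1,[D])\le C\,\mathbb E\omega_1(D)$.

Let $h=\max_j|W_j-1|\Pi_{j-1}$, where $j$ ranges over the first run, and define $h_i$ in the same way for run $i$. Then $\mathbb Eh\le C$ and $\mathbb P(h>c)\ge c$. Moreover $[S]\ge c\sum h_i^2$, with the sum over complete runs. By independence,

$$\mathbb E\omega_1(\varepsilon S)\ge cb\,\mathbb E\min(1,\varepsilon^2h^2).$$

This settles $r\ge r_1$, where $\mathbb EY_*^2\le C$. Now let $r\le r_1$. Since $A_j>1$ forces $W_j>1+c$, we have $\mathbb P(h>cu)\ge cu^{-\kappa}$ for $u\ge1$. By (a),

$$\mathbb E\min(1,\varepsilon^2h^2)\ge c\varepsilon^2\int_1^{1/\varepsilon}u^{1-\kappa}du\ge c\,\mathbb E\omega(\varepsilon Y_*).$$

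(c) By (A3), the support of $(d_1,W_1)$ contains points $(d,w),(d,w')$ with $w\ne w'$. If $\log A_1$ is arithmetic, then $(\log w-rd)/\log(w/w')$ is rational. This excludes countably many $r$, and we fix any other $r<r_c$.

The recursion $Y_m=A_mY_{m-1}+\mu_mW_m$ has bounded positive coefficients, $\mathbb EA_1^\kappa=1$, and $\log A_1$ is non-arithmetic. Under these conditions its stationary solution $Y$ satisfies $u^\kappa\mathbb P(Y>u)\to c_0<\infty$ (Goldie, 1991, Theorem 4.1).

Put $\varepsilon=1/u$. For $\phi\in C_c^\infty(0,\infty)$, let $\Phi(a,w)=\phi(a+w)-\phi(a)-\phi'(a)w$. Then

$$\mathbb E\phi(\varepsilon S)=\sum_{m\le b}\mathbb E\Phi\big(\varepsilon S_{m-1},\varepsilon(W_m-1)R_m\big).$$

Each term is $O(\varepsilon^\kappa)$, and $|\Phi(a,w)-\Phi(a',w)|\le C\omega_1(w)\min(1,|a-a'|)$.

Write $Y_m=Y'+\Pi'Y_{m-j}$, where $(Y',\Pi')$ is independent of $Y_{m-j}$, $Y'$ is distributed as $Y_j$, and $\mathbb E\Pi'\le\rho^j$. This gives

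$$\mathbb E[\omega_1(\varepsilon Y_m)\min(1,\varepsilon Y_{m-j})]\le C\varepsilon^\kappa(\varepsilon+\rho^j).$$

Fix $l$ and note that $|S_{m-l}|\le C\sum_{j\ge l}Y_{m-j}$. Replacing $S_{m-1}$ by $S_{m-1}-S_{m-l}$ therefore changes the $m$-th term by at most $C\varepsilon^\kappa(b\varepsilon+\rho^l)$. The new term equals

$$\mathbb E\phi(\varepsilon(S_m-S_{m-l}))-\mathbb E\phi(\varepsilon(S_{m-1}-S_{m-l})).$$

Both increments have the form $BY_{m-l}+O_l(1)$, where $B$ is bounded, independent of $Y_{m-l}$, and has a law that does not depend on $m$. For $m-l\ge\sqrt b$, we can couple $Y_{m-l}$ with $Y$ at $L^1$ distance $\rho^{\sqrt b}=o(\varepsilon^2)$. Uniformly in these $m$, the new term is thus

$$\varepsilon^\kappa\Big(c_l\int\phi(w)\kappa w^{-\kappa-1}dw+o(1)\Big),$$

with $c_l$ independent of $\phi$ and $\delta$. The error bound shows that $(c_l)$ is a Cauchy sequence; call its limit $c_*(r)$. Hence $(b\varepsilon^\kappa)^{-1}\mathbb P(\varepsilon S\in dw)\to c_*(r)\kappa w^{-\kappa-1}dw$ vaguely on $(0,\infty)$. Part (b) gives tightness at infinity, and $|\Sigma-S|\le b=o(u)$. Positivity of $c_*(r)$ follows from (a). ∎

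### 5.2 Reduction to Independent Blocks

Let $S^{(1)},\dots,S^{(n)}$ be the copies of $S$ on consecutive blocks. They are i.i.d. under $\mathbb P$. For $\varepsilon\le1/(2b)$, put

$$\tilde\ell(\varepsilon,r)=\sum_{i\le n}\log(1+\varepsilon S^{(i)}(r)).$$

Let $\bar\kappa(r)=\kappa(\min(r,r_c))$ and

$$\mathcal D=\{(\varepsilon,r):\ r\in[r_{\rm lb},r_{\rm ub}],\ \varepsilon\ge M^{-2},\ M\varepsilon^{\bar\kappa}\le T^3\}.$$

We will use the following *rounding bound*. Round $(\varepsilon,r)$ to a grid of mesh $M^{-2}$, moving $\varepsilon$ towards $1/2$. No initial or transition probability decreases by more than a factor $1-O(M^{-2})$. Hence $\ell$ decreases by at most $O(1/M)$.

**Lemma 5.2 (Approximation).**

*(a) At each point of $\mathcal D$, we have $\mathbb P(|\ell-\tilde\ell|>M^{-c})\le M^{-c}$.*

*(b) $\max_\Theta\ell\le\max(0,\max_{\mathcal D}\tilde\ell)+o_{\mathbb P}(1)$.*

*Proof.* Let $\gamma_m=\mathbb P_{q,r}(Z_m=2\mid X_1,\dots,X_{m-1})$, given the panel. Then $L=\prod_m(1+\gamma_m(W_m-1))$. For $\varepsilon\le1/2$, the odds $\gamma_m/(1-\gamma_m)$ are bounded. They are updated by

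$$o\mapsto\frac{(\lambda_{m+1}+\varepsilon\mu_{m+1})W_mo+\varepsilon\mu_{m+1}}{(1-\varepsilon)\mu_{m+1}W_mo+1-\varepsilon\mu_{m+1}}.$$

This map is at most $2\varepsilon$ at zero, and its derivative is at most $(1-\varepsilon)^{-2}\lambda_{m+1}W_m$. Therefore

$$\gamma_m\le C\varepsilon\sum_{0\le j<m}(1-\varepsilon)^{-2j}A_{m-j}\cdots A_{m-1}.\tag{3}$$

(a) Let $s=\bar\kappa-\delta'>1$, with a small constant $0<\delta'<\delta/8$. Then $\|A_1\|_s\le\rho'<1$ uniformly, and (3) gives $\|\gamma_m\|_s\le C\varepsilon$.

Number the markers of one block by $1,\dots,b$. Let $\hat L_m$ be the likelihood ratio of its first $m$ markers, given the earlier blocks, and let $\Gamma_m=\gamma_m\hat L_{m-1}$. Then

$$\hat L_m=\hat L_{m-1}+(W_m-1)\Gamma_m,\qquad\Gamma_{m+1}=\lambda_{m+1}W_m\Gamma_m+\varepsilon\mu_{m+1}\hat L_m .$$

The error $E_m=W_m(\Gamma_m-\varepsilon R_m)$ satisfies $\|E_1\|_s\le C\varepsilon$ and

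$$\|E_{m+1}\|_s\le\rho'\|E_m\|_s+C\varepsilon\|\hat L_m-1\|_s,\qquad\|\hat L_m-1\|_s\le C\sum_{j\le m}(\varepsilon+\|E_j\|_s).$$

Induction gives $\|\hat L_m-1\|_s\le Cb\varepsilon$, and then $\|E_m\|_s\le C\varepsilon\rho'^m+Cb\varepsilon^2$. Since $b^2\varepsilon\le1$, we obtain

$$\hat L_b=1+\varepsilon S+\Delta,\qquad\|\Delta\|_s\le C\varepsilon,\qquad\|\varepsilon S\|_s\le Cb^{1/s}\varepsilon .$$

The errors $\Delta$ of successive blocks are martingale differences. If $|\Delta|\le1/4$, then

$$\log\hat L_b-\log(1+\varepsilon S)=\Delta+O(|\Delta|^s+|\Delta||\varepsilon S|^{s-1}).$$

Sum over the blocks and use the inequalities of von Bahr–Esseen and Hölder. Both $\mathbb E|\sum\Delta|^s$ and the expected sum of the remainder bounds are at most

$$CM\varepsilon^sb^{-1/2}\le CT^3M^{2\delta'}b^{-1/2}\le M^{-c}.$$

The same bound controls the probability that some $|\Delta|$ exceeds $1/4$. The final incomplete block has $\|\hat L-1\|_s\le Cb\varepsilon$. This proves (a).

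(b) We first show that, for $\varepsilon\ge1/M$,

$$\mathbb E\sqrt L\le\exp(-cM\varepsilon^{\bar\kappa}).\tag{4}$$

Since $\gamma_m\ge c\varepsilon$, conditioning marker by marker gives $\mathbb E\sqrt L\le\exp(-cM\varepsilon^2)$. This is (4) for $r\ge r_c$. For $r<r_c$ and $\varepsilon\ge M^{-2/5}$, we use this weaker bound in place of (4), which is enough below. For $r<r_c$ and $\varepsilon<M^{-2/5}$, keep only the hidden paths with a single tract from population 2. This shows $\hat L_b\ge c\varepsilon\Sigma$. By Lemma 5.1(a),

$$\mathbb E[\hat L_b^{1/2}\mid\text{past}]=1-\tfrac12\mathbb E[(\hat L_b^{1/2}-1)^2\mid\text{past}]\le1-cb\varepsilon^\kappa,$$

which gives (4).

In all cases $\mathbb E\sqrt L\le e^{-cT^3}$ whenever $M\varepsilon^{\bar\kappa}\ge T^3/2$. Since $T^3\gg\log M$, rounding and Markov's inequality show that $\ell<0$ on $\{M\varepsilon^{\bar\kappa}\ge T^3\}$ with probability tending to one. Values $\varepsilon<M^{-2}$ can be rounded up to $M^{-2}$.

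It remains to control the oscillation of $\ell$ on $\mathcal D$. Let $\gamma_m'$ use only the preceding $k_M$ observations, and define $\ell'$ accordingly. The derivative bound for the odds gives $\mathbb E\sup_{\mathcal D}|\ell-\ell'|\le CM\rho^{k_M}$.

In the coordinates $(\log\varepsilon,T^2r)$, cover $\mathcal D$ by $O(T^4)$ unit squares on which $M\varepsilon^{\bar\kappa}\le CT^3$. There the transition probabilities have bounded logarithmic derivatives, so $|\nabla\gamma_m'|\le Ck_M\gamma_m'$. The summands of $\nabla\ell'$ are $k_M$-dependent, are bounded by $Ck_M\gamma_m'$, and have means $O(k_M\mathbb E\gamma_m'^2)$. By (3),

$$\sum_m\mathbb E\gamma_m'^2\le\sum_m\mathbb E\gamma_m'^{\bar\kappa}\le Ck_M^2T^3 .$$

Split the sum into $k_M+1$ families of independent terms. Rosenthal's inequality gives $\|\nabla\ell'\|_4\le T^C$. By Morrey's inequality, $\max_{\mathcal D}\ell$ is within $o_{\mathbb P}(1)$ of the maximum over a net of $T^{C'}$ points. Apply (a) at these points. ∎

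### 5.3 Peaks in a Window

A *window* of fixed length $H$ is a curve $s\mapsto(\varepsilon(s),r(s))$ on $[-2,H+2]$, depending on $M$, with three properties:

- $r(s)\in\mathcal R$ is affine with slope in $(0,1]$.
- The derivatives of $\log\varepsilon(s)$ of orders 2 to 4 are bounded.
- $M\,\mathbb E\omega(\varepsilon(s)Y_*(r(s)))\asymp x$.

Constants in this subsection depend on $H$ and on these bounds, but not on $\delta$.

For $\theta=(v,s)$, put $y(\theta)=e^v\varepsilon(s)S(r(s))$ and $\tilde\ell(\theta)=\tilde\ell(e^v\varepsilon(s),r(s))$. The third property implies $c/M\le\varepsilon(s)\le C\sqrt{x/M}$. By Lemma 5.1(b),

$$n\mathbb E\omega(y(\theta))\le Cxe^v\quad(v\le0),\qquad n\mathbb E\omega_1(y(\theta))\ge cxe^v\quad(v\ge0).\tag{5}$$

Both left sides are of order $x$ for bounded $v$.

The blocks are also i.i.d. under the probability measure $\tilde{\mathbb P}_\theta=e^{\tilde\ell(\theta)}\mathbb P$. Define

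$$F_\theta(\theta')=\tilde{\mathbb E}_\theta\tilde\ell(\theta')=n\mathbb E\big[(1+y(\theta))\log(1+y(\theta'))-y(\theta')\big],\qquad F(\theta)=F_\theta(\theta).$$

For a constant $V$, let $Q=[-V,V]\times[0,H]$ and $Q^+=[-V-1,V+1]\times[-1,H+1]$.

**Lemma 5.3 (Smoothness).** *Fix $V$ and $l>2$. For $v\le V+1$ and $\theta\in Q^+$,*

$$\mathbb E\|\tilde\ell\|^l_{C^1([v-1,v]\times[-1,H+1])}\le C(xe^v+(xe^v)^l),\qquad\tilde{\mathbb E}_\theta\|\tilde\ell-F_\theta\|^l_{C^2(Q^+)}\le Cx^{l/2}.$$

*On $Q^+\times Q^+$, the derivatives of $F_\theta(\theta')$ of order at most one in $\theta$ and at most three in $\theta'$ are $O(x)$.*

*Proof.* Suppose that $a(s)>0$ and that $\log a$ has bounded derivatives of orders 2 to 4. With $g=(\log a)'$, Taylor's formula gives, for $s\in[-1,H+1]$ and $j\le4$,

$$|a^{(j)}(s)|\le Ca(s)(1+|g(s)|)^j,\qquad a(s)e^{|g(s)|}\le C(a(-2)+a(H+2)).\tag{6}$$

Each $\varepsilon R_m$ is a sum of such functions. By (1), $n\mathbb E\omega(\partial_s^jy(0,s))\le Cx$ for $j\le4$. Put

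$$U=\|y(0,\cdot)\|_{C^3[-1,H+1]}+|y(0,-2)|+|y(0,H+2)| .$$

Bound the $C^3$ norm by the $W^{4,1}$ norm and apply Jensen's inequality to $f$. This gives $n\mathbb E\omega(U)\le Cx$.

Next apply (6) to the terms $a_I=e^v\varepsilon\xi_I$ from (2). The remaining term $e^v\varepsilon\sum\mu_m$ and its derivatives are $o(1)$. With $U_v=e^vU$, we get $1+y\asymp1+\sum a_I$ and $\sum a_Ie^{|g_I|}\le C(1+U_v)$. Splitting the tracts at $|g_I|=2\log(2+U_v)$ shows that $|\partial^jy|/(1+y)\le C\log^j(2+U_v)$. Hence every derivative of order $0\le j\le3$ satisfies

$$|\partial^j\log(1+y)|\le C\min(U_v,\log^3(2+U_v)).$$

Its powers of order at least two, multiplied by $1+U_v$, are bounded by $C\omega(U_v)$. The same bound holds for $\partial^j(\log(1+y)-y)$ and for $U_v\,\partial^j\log(1+y)$. Since $\mathbb E\partial^jy=0$, this bounds all means, including the derivatives of $F_\theta(\theta')$. The inequalities of Rosenthal and Morrey complete the proof. ∎

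Taking $l$ large, we obtain for every $\tau>0$

$$\mathbb P\big(|\nabla\tilde\ell|>T^\tau\text{ somewhere on }[-2x,V+1]\times[-1,H+1]\big)=O(T^{-10}).\tag{7}$$

Let $\mathcal G$ be the event that every $\theta\in Q^+$ with $\tilde\ell(\theta)\ge x-\log x$ satisfies

$$\tilde\ell(\theta)\le3x/2\qquad\text{and}\qquad\|\tilde\ell-F_\theta\|_{C^2(Q^+)}\le x^{2/3}.$$

**Lemma 5.4 (Upper bounds).** *For $V$ large enough, independently of $H$, and every fixed $z\in\mathbb R$:*

*(a) The probability that $\tilde\ell(v,s)\ge x+z$ for some $|v|\ge V$ and $s\in[0,H]$ is $o(e^{-x})$.*

*(b) $\mathbb P(\mathcal G^c)=O(x^{-2}e^{-x})$.*

*(c) The probability that $\tilde\ell(v,s)\ge x+z$ for some $|v|\le V$ and some $s$ in a given subinterval of $[0,H]$ of length $H'\ge0$ is at most $C(H'+o(1))e^{-x-z}$.*

*Proof.* (a) By Lemma 5.3, $|\tilde\ell|\le1$ on $\{v\le-2x\}$ outside an event of probability $O(xe^{-2x})$. By (7), the region $-2x\le v\le V$ reduces to a grid of $O(xT^{2\tau})$ points.

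For $v\le-V$, (5) gives $\mathbb Ee^{\kappa_0\tilde\ell}\le\exp(Cxe^{-V})$. For $v=V$, it gives $\mathbb Ee^{\tilde\ell/2}\le\exp(-cxe^V)$. Take $V$ large and $\tau$ small, and apply Markov's inequality on the grid. Outside an event of probability $o(e^{-x})$, we have $\tilde\ell<x+z$ for $v\le-V$ and $\tilde\ell<0$ for $v=V$. Since $\tilde\ell$ is concave in $\varepsilon$ and vanishes at $\varepsilon=0$, it stays negative for $v\ge V$.

(b) Let $B=x+\|\tilde\ell\|_{C^1(Q^+)}$. If $\mathcal G$ fails at $\theta$, then the failure persists, up to bounded changes in the thresholds, at all $\theta'\in Q^+$ within distance $1/B$. Hence

$$1_{\mathcal G^c}\le CB^2\int_{Q^+}e^{\tilde\ell(\theta')}\Big(e^{-3x/2}+xe^{-x}\,1\{\|\tilde\ell-F_{\theta'}\|_{C^2}\ge x^{2/3}/2\}\Big)d\theta'.$$

Take expectations, which changes the measure to $\tilde{\mathbb P}_{\theta'}$. By Lemma 5.3, $\tilde{\mathbb E}_{\theta'}B^4\le Cx^4$, and the indicator has expectation $O(x^{-l/6})$ for every $l$. The Cauchy–Schwarz inequality gives the claim.

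(c) For $\theta\in Q^+$, the variable $\tilde\ell(\theta)$ is an i.i.d. sum under $\tilde{\mathbb P}_\theta$. It has mean $F(\theta)$, variance of order $x$ by (5), and Lyapunov ratio $O(x^{-1/2})$. The non-uniform Berry–Esseen theorem (Nagaev, 1965) bounds the error of the normal approximation at the standardized point $w$ by $C(1+|w|)^{-3}$ times this ratio. So for all $a\in\mathbb R$,

$$\tilde{\mathbb P}_\theta(\tilde\ell(\theta)\in[a,a+1])\le Cx^{-1/2}\big(1+|a-F(\theta)|/\sqrt x\big)^{-3}.\tag{8}$$

Moreover $\partial_vF=n\mathbb E[y\log(1+y)]\ge cx$. Integrating (8) over $v$ and changing the measure back gives

$$\int_{-V-1}^{V+1}\mathbb P(\tilde\ell(v,s)\ge x+z-1)\,dv\le Ce^{-x-z}/x .$$

Suppose that $\mathcal G$ holds and $\tilde\ell(\theta)\ge x+z$. Then the Hessian of $\tilde\ell$ is $O(x)$. Hence $\tilde\ell\ge x+z-1$ on a half-disc of radius $c/\sqrt x$ around $\theta$, on the side of the gradient. Markov's inequality for the area of this level set proves (c). ∎

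By (5), we may enlarge $V$ so that also $F(-V+1,s)<x/2$ and $F(V-1,s)>2x$.

**Lemma 5.5 (Critical and older times).** *For small $\eta>0$, with $C$ independent of $\eta$ and $\delta$,*

$$\limsup_{M\to\infty}\mathbb P\Big(\max_{\mathcal D\cap\{r\ge r_c-\eta\}}\tilde\ell\ge x+z\Big)\le C\sqrt\eta\,e^{-z}.$$

*Proof.* Define $\Psi(r)$ by $M\,\mathbb Ef(e^{-\Psi(r)}Y_*(r))=x$. The function $Y_*(r)$ is log-convex, and $f$ is convex and increasing on $[0,\infty)$. Hence $\Psi$ is convex.

Since $0\le\Psi\le\log M$, we have $|\Psi'|\le CT^2$ away from the ends of $\mathcal R$. For $r\ge r_c+\eta$, the bound $\mathbb EY_*^2\le C_\eta$ gives $\Psi=T^2/2+O_\eta(1)$. So $|\Psi'|\le C_\eta$ for $r\ge r_c+2\eta$, away from the right end.

Cover $[r_c-\eta,r_{\rm ub}]$ by consecutive intervals of length $\eta$. Bisect an interval as long as its length, multiplied by the increase of $\Psi'$ over its fivefold dilation, exceeds one. In $[r_c-\eta,r_c+5\eta]$, at most $C\min(\eta/l,\ lT^2)$ intervals of length $l$ are bisected. Summing over dyadic $l$ gives $O(\sqrt\eta\,T)$. Further right there are $O_\eta(1)$ intervals.

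Rescale a final interval to $[0,1]$, and let $-\log\varepsilon(s)$ be a tangent to $\Psi$ there. On $[-2,3]$ the tangent differs from $\Psi$ by at most 5. This is a window whose bounds do not depend on $\eta$. Now sum Lemma 5.4(a) and (c) over the intervals. ∎

### 5.4 Below the Critical Time

We first check that $\beta''>0$. Put $B=\kappa\log A_1$. Differentiating $\mathbb Ee^B=1$ in $r$ gives $\mathbb E[e^BB']=0$ and $\mathbb E[e^B(B''+B'^2)]=0$. Since $\beta B$ is affine in $r$,

$$\beta''\,\mathbb E[e^BB]=\beta\,\mathbb E[e^BB'^2].$$

The expectation on the left is a positive relative entropy. The one on the right is positive because $B'=\kappa'\log A_1-\kappa d_1$ cannot vanish at both support points $(d,w)$ and $(d,w')$.

Fix a small $\eta>0$ and put $r_*=\min(r_{\rm ub},r_c-\eta)$. From now on $r\le r_c-\eta/2$, and constants may depend on $\eta$. Choose $\delta$ so that $\beta\ge\frac12+5\delta$ in this range. Put

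$$t=rT,\qquad\varepsilon_0(t)=e^{-T^2\beta(t/T)},\qquad\text{so that}\quad M\varepsilon_0^\kappa=x .$$

By Lemma 5.1(a), $s\mapsto(\varepsilon_0(t+s),(t+s)/T)$ is a window. We call it the *window at $t$*.

Let $a_I(t)=\varepsilon_0\xi_I$, $\Xi(t)=\sum_Ia_I(t)$ and $y_t=\varepsilon_0S$. With $\zeta=M^{-1/2-3\delta}$, we have $b\varepsilon_0\le\zeta$ and

$$0\le\Xi(t)-y_t\le\zeta,\qquad n\zeta^2\le M^{-6\delta},\qquad n\mathbb P(|y_t|>u)\le Cxu^{-\kappa}\quad(u>0).\tag{9}$$

The tract $I=[i,j]$ has genetic length $D_I=d_{i+1}+\dots+d_j$. Its slope $g_I=(\log a_I)'$ satisfies, for bounded $s$,

$$g_I(t)=-T\beta'(r)-\frac{D_I}T+O\Big(\frac1T\Big),\qquad a_I(t+s)=a_I(t)\,e^{sg_I(t)-\beta''(r)s^2/2+O(1/T)}.\tag{10}$$

The next lemma says that the heavy tracts of a block have almost the same length, and that distant values of $t$ use different blocks. Let

$$\Omega(t,t')=\sum_{I,J:\ |D_I-D_J|\ge\sqrt T}\min(1,a_I(t))\min(1,a_J(t')).$$

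**Lemma 5.6 (Separation).** *We have $n\mathbb E\Omega(t,t')\le e^{-c\sqrt T}$. If $|t-t'|\ge1$ and $M^{-1/4}\le u\le1$, then*

$$n\mathbb P(\Xi(t)>u,\ \Xi(t')>u)\le Cu^{-2}\big(xe^{-c|t-t'|}+e^{-c\sqrt T}\big).\tag{11}$$

*Proof.* By (2) and independence, disjoint pairs contribute at most $Cn\zeta^2$ to $n\mathbb E\Omega$. Pairs containing a tract of more than $k_M$ markers contribute at most $Cnb^3\rho^{k_M}$.

At most $Cbk_M^3$ pairs remain, and only those with $|I\triangle J|\ge c\sqrt T$ can contribute. Let $\kappa'$ be the exponent at $t'$. We bound such a term by

$$\mathbb E\big[a_I(t)^{\kappa/2}a_J(t')^{\kappa'/2}\big]\le C\frac xM\,\rho^{|I\triangle J|/2}.$$

Indeed, a common marker contributes a factor at most one, by Cauchy–Schwarz. Any other marker contributes at most $\rho^{1/2}$, by Jensen's inequality. Summation proves the first claim.

Since $\beta''\ge c$, (10) provides $c_1>0$ with the following property. If $|g_I(t)|$ and $|g_J(t')|$ are both at most $c_1|t-t'|$, then $|D_I-D_J|\ge\sqrt T$. The tracts with $|g_I(t)|>c_1|t-t'|$ have total weight at most

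$$Ce^{-c_1|t-t'|}(\Xi(t-1)+\Xi(t+1)).$$

By (9), this exceeds $u/2$ with probability at most $C(x/n)u^{-2}e^{-c_1|t-t'|}$. The same holds at $t'$. Outside these two events, $\Xi(t)>u$ and $\Xi(t')>u$ imply $\Omega(t,t')\ge u^2/4$. This gives (11). ∎

In a single window, the contribution of a block is asymptotically a Gaussian bump in $s$, as in the storm process of Smith (1990). For $\theta=(v,s)$, define

$$u_\theta=u\,e^{v+sg-\beta''s^2/2},\qquad\nu(du,dg)=c_*(r)\,\kappa u^{-\kappa-1}du\otimes\mathcal N(0,\beta\beta'')(dg).$$

**Lemma 5.7 (Local limit).** *Every subsequence of $M$ has a further subsequence along which the following holds for almost every $r\in[r_{\rm lb},r_*]$. In the window at $t=rT$,*

$$\frac nx\,\mathbb E\phi(y(\theta),y(\theta'))\longrightarrow\int\phi(u_\theta,u_{\theta'})\,d\nu\tag{12}$$

*for every continuous $\phi$ with $|\phi(y,y')|\le C(\omega(y)+\omega(y'))$, uniformly for bounded $\theta,\theta'$.*

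*Proof.* For $a>0$, Lemma 5.1(c) and (9) show that $r\mapsto(n/x)\mathbb P(\Xi(rT)>a)$ converges in $L^1(dr)$ to $c_*(r)a^{-\kappa}$. Translations are continuous in $L^1$. So along a further subsequence, for almost every $r$ and all rational $s$ and $a>0$,

$$\frac nx\,\mathbb P(\Xi(rT+s)>a)\longrightarrow c_*(r)a^{-\kappa}.\tag{13}$$

Fix such an $r$, and measure events by $\nu_M=(n/x)\mathbb P$. Let $g=\sum_Ia_I(t)g_I(t)/\Xi(t)$.

Fix $s_0,u_0,u_1>0$. Consider the event that $\Xi(t)\ge u_0$ and that $\Xi(t)$ and $\Xi(t\pm(s_0+1))$ are at most $u_1$. The upper bounds fail on a set of measure $O(1/u_1)$ for large $u_1$. On the event, draw a tract with probabilities $a_I/\Xi$. By (10), $e^{(s_0+1)|g_I|}$ has bounded mean.

Outside a set of measure $o(1)$, we have $\Omega(t,t)\le1/T$. The slopes of two independent draws then differ by $O(T^{-1/2})$ with probability $1-o(1)$. So $g_I$ concentrates at its bounded mean $g$, and (10) gives

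$$\Xi(t+s)=\Xi(t)\,e^{sg-\beta''s^2/2}+o(1)\qquad(|s|\le s_0).$$

The set $\{\Xi(t)<u_0\}$ is negligible as $u_0\to0$. Indeed, (10) gives $\Xi(t+s)^2\le C\,\Xi(t)\Xi(t+2s)$, and hence

$$\nu_M(\Xi(t)<u_0,\ \Xi(t+s)>a)\le C_au_0 .$$

By (9) and $\kappa_0<\kappa<2$, very small and very large values of $y(\theta)$ contribute arbitrarily little to $\int\omega(y(\theta))\,d\nu_M$. Consequently (12) holds along any subsequence on which the image of $\nu_M$ under $(\Xi(t),g)$ converges vaguely, with the limit $\nu'$ in place of $\nu$.

It remains to show $\nu'=\nu$. Take $\chi\in C_c^\infty(\mathbb R)$, and let $\chi_j$ be its $j$-fold primitive that vanishes near $-\infty$. By (13), for rational $s$,

$$\int\chi_j(\log u+sg)\,d\nu'=e^{\kappa\beta''s^2/2}\,\kappa^{-j}c_*(r)\int\chi(w)\kappa e^{-\kappa w}dw .$$

The same identity (13) gives exponential tails for $\log u+a|g|$, for every integer $a\ge0$. They justify differentiating $j$ times at $s=0$. We find that $\int\chi(\log u)g^j\,d\nu'=\int\chi(\log u)g^j\,d\nu$ for all $j$. A normal law is determined by its moments, so $\nu'=\nu$. ∎

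We now compute the probability of a peak from the area of a level set. This combines the sojourn method of Berman (1992) with the change of measure of Siegmund and Yakir (2000).

**Proposition 5.8 (One window).** *For the subsequence and the values of $r$ in Lemma 5.7, the window at $rT$ satisfies*

$$\mathbb P\big(\max\nolimits_Q\tilde\ell\ge x+z\big)\sim H\,\mathcal C(r)\,e^{-x-z}\qquad(z\in\mathbb R).$$

*Proof. Step 1: the information matrix.* By (12) and Lemma 5.3, $F_\theta/x$ converges in $C^2(Q^+)$, uniformly in $\theta\in Q^+$, to

$$\bar F_\theta(\theta')=\int[(1+u_\theta)\log(1+u_{\theta'})-u_{\theta'}]\,d\nu .$$

The integrand is maximal exactly when $u_{\theta'}=u_\theta$. So $\theta$ is the unique maximizer of $\bar F_\theta$. The Hessian there is $-\mathbf I(\theta)$, where $\mathbf I=\int\nabla u_\theta\nabla u_\theta^\top(1+u_\theta)^{-1}d\nu$.

The map $(u,g)\mapsto(u_\theta,g-\beta''s)$ sends $\nu$ to $e^{\kappa v}\nu$. With $J_0=c_*(r)\kappa\int_0^\infty u^{1-\kappa}(1+u)^{-1}du$, we get

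$$\mathbf I(\theta)=e^{\kappa v}J_0\operatorname{diag}(1,\beta\beta''),\qquad\frac{\partial_vF(\theta)}x\to\int u_\theta\log(1+u_\theta)\,d\nu=\frac{e^{\kappa v}J_0}{\kappa-1}.$$

The last equality is an integration by parts. The constant $c_*(r)$ cancels in the ratio: uniformly on $Q^+$,

$$\frac{x\sqrt{\det\mathbf I(\theta)}}{2\pi\,\partial_vF(\theta)}\longrightarrow\mathcal C(r).\tag{14}$$

*Step 2: the expected area.* For $\tau>0$, let

$$\mathcal A=\int_Q1\{z\le\tilde\ell(\theta)-x\le z+\tau\}\,\partial_vF(\theta)\,d\theta .$$

For fixed $s$, substitute $w=(F(\theta)-x)/\sqrt x$ for $v$. By the choice of $V$, the range of $w$ exhausts $\mathbb R$. For fixed $w$, the value $v$ converges to a limit that does not depend on $w$. By (12), the variance of $\tilde\ell(\theta)$ under $\tilde{\mathbb P}_\theta$ is $(\sigma^2+o(1))x$, where $\sigma>0$ does not depend on $w$. The central limit theorem applies.

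Given $\vartheta_0>0$, put $a=1/(4\vartheta_0)$. One summand lies in $[-a,a]$ with probability tending to one. By (12), it lies in $[2a,3a]$ with probability at least $cx/n$. Comparing two independent summands gives

$$\big|\tilde{\mathbb E}_\theta e^{i\vartheta\tilde\ell(\theta)}\big|\le e^{-c(\vartheta_0)x\vartheta^2}\qquad(|\vartheta|\le\vartheta_0).$$

Fourier inversion and dominated convergence now yield

$$\sqrt x\ \tilde{\mathbb E}_\theta\chi(\tilde\ell(\theta)-x)\longrightarrow\frac{e^{-w^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\int\chi$$

for every continuous integrable $\chi$ with compactly supported Fourier transform. As in Stone (1965), this extends to compactly supported Riemann integrable $\chi$. Take $\chi(u)=e^{-u}1_{[z,z+\tau]}(u)$ and integrate over $w$ and $s$, using (8) for domination. We obtain

$$\mathbb E\mathcal A\sim He^{-x}(e^{-z}-e^{-z-\tau}).$$

*Step 3: the area near a peak.* Since $\mathcal A\le Cx$, the event $\mathcal G^c$ contributes $o(e^{-x})$. On $\mathcal G$, suppose that $\mathcal E=\{\theta\in Q^+:\tilde\ell(\theta)\ge x+z\}$ meets $Q$.

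For $\theta,\theta'\in\mathcal E$, we have $\|\bar F_\theta-\bar F_{\theta'}\|_\infty=o(1)$. The map $\theta\mapsto\bar F_\theta$ is continuous and injective on the compact set $Q^+$, so $\mathcal E$ has diameter $o(1)$. On $\mathcal E$ we also have $x/2<F<2x$, and therefore $|v|\le V-1$.

Thus the maximizer $\theta^*$ of $\tilde\ell$ lies in the interior of $Q^+$. On a disc around it that contains $\mathcal E$, the Hessian is $-x(\mathbf I(\theta^*)+o(1))$. Use polar coordinates for $(x\mathbf I(\theta^*))^{1/2}(\theta-\theta^*)$. The radial derivative of $\tilde\ell$ is $-(1+o(1))$ times the radius. By (14),

$$\int_{\mathcal E}1\{\tilde\ell-x\le z+\tau\}\,\partial_vF\,d\theta=\frac{1+o(1)}{\mathcal C(r)}\min\big(\tau,\ \tilde\ell(\theta^*)-x-z\big).$$

The left side is at least $\mathcal A$. Since $\mathcal E$ is connected, it equals $\mathcal A$ unless $\mathcal E$ meets one of the lines $s=0$, $s=H$. By Lemma 5.4(c), this has probability $o(e^{-x})$. Up to errors $o(e^{-x})$, we conclude that

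$$\tau\,\mathbb P(\max\nolimits_Q\tilde\ell\ge x+z+\tau)\le\mathcal C(r)\,\mathbb E\mathcal A\le\tau\,\mathbb P(\max\nolimits_Q\tilde\ell\ge x+z).$$

Insert Step 2 and let $\tau\to0$. ∎

### 5.5 The Null Law

Let $N_M=\sum_m(W_m-1)/\sqrt{M\operatorname{Var}W_1}$, so that $N_M\Rightarrow N$.

**Lemma 5.9 (Short-range dependence).** *Take $O(T)$ windows of length $H$, at positions $t_i$. There are random functions $\ell_i$ on $Q$ with the following properties.*

*(a) In window $i$, we have $\mathbb P(\max_Q|\ell_i-\tilde\ell|>1/T)\le T^{-10}$.*

*(b) The law of $(\ell_i)$ is within total variation $T^{-10}$ of a law under which each $\ell_i$ is independent of $(\ell_j:|t_j-t_i|>x^2)$.*

*(c) Some $N_M'$, independent of $(\ell_i)$, satisfies $N_M'-N_M\to0$ in probability.*

*Proof.* Call a block *active for $i$* if $U_i=\Xi(t_i-2)+\Xi(t_i+H+2)>T^{-C_1}$. Obtain $\ell_i$ from $\tilde\ell$ by replacing the sum over the inactive blocks with its expectation.

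By (6), an inactive summand and its gradient are bounded by $C(U_i+\zeta)$. For large $C_1$, (9) gives

$$n\mathbb E[(U_i+\zeta)^2;\ U_i\le T^{-C_1}]\le T^{-20}.$$

The inequalities of Rosenthal and Morrey with $l=4$ prove (a).

A block is active for some $i$ with probability at most $T^C/n$. By the Poisson approximation of the binomial law, the point process of the contents of the active blocks is within total variation $T^{2C}/n$ of a Poisson process. Delete the points that are active for two windows at distance greater than $x^2$. By (11), their expected number is smaller than every power of $1/T$. After the deletion, distant windows use disjoint parts of the Poisson process. This proves (b).

For (c), replace every active block by an independent block that is conditioned to be inactive for all $i$. The new data are independent of $(\ell_i)$. The sum $\sum(W_m-1)$ changes by $O_{\mathbb P}(bT^C)=o_{\mathbb P}(\sqrt M)$. ∎

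**Proof of Theorem 1.** By concavity and a Taylor expansion,

$$\Lambda_0:=2\max_\varepsilon\ell(\varepsilon,\infty)=\max(N_M,0)^2+o_{\mathbb P}(1),\qquad\Lambda=2\max_\Theta\ell-\Lambda_0 .$$

If $r_{\rm lb}\ge r_c$, the claim follows from Lemmas 5.2(b) and 5.5 by letting $\eta\to0$.

Now let $r_{\rm lb}<r_c$. Let $\tilde\ell^*$ be the maximum of $\tilde\ell(e^v\varepsilon_0(t),t/T)$ over $|v|\le V$ and $t\in[r_{\rm lb}T,r_*T]$. We first find its limit law.

There is a constant $H_0$, independent of $H$, such that for $|t-t'|\ge H_0$,

$$n\mathbb P(\Xi(t)>2e^V,\ \Xi(t')\le e^{-V})\ge cx .$$

This follows from Lemma 5.1(a) and (11). Let $\theta,\theta'$ lie over $t,t'$, with $|v|,|v'|\le V$. Then

$$\mathbb Ee^{(\tilde\ell(\theta)+\tilde\ell(\theta'))/2}=\Big(1-\tfrac12\mathbb E\big(\sqrt{1+y(\theta)}-\sqrt{1+y(\theta')}\big)^2\Big)^n\le e^{-cx}.$$

Use (7) with small $\tau$, and Markov's inequality on a grid. Two windows that are separated by at least $H_0$ both reach the level $x+z-1$ with probability $O(T^{-1-c})$.

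Place windows of length $H$ in $[r_{\rm lb}T,r_*T]$, with gaps of length $H_0$. By Proposition 5.8 and Lemma 5.4(c),

$$T\,\mathbb P\big(\max\nolimits_Q\tilde\ell\ge x+z\pm1/T\text{ in the window at }rT\big)\longrightarrow H\mathcal C(r)e^{-z}\quad\text{in }L^1(dr).$$

This holds along the full sequence, since every subsequence has a further subsequence with this limit. Averaging over a common shift of the windows, we can choose their positions such that the events $E_i=\{\max_Q\ell_i\ge x+z\}$ satisfy

$$\sum_i\mathbb P(E_i)\longrightarrow\frac H{H+H_0}\,e^{-z}\int_{r_{\rm lb}}^{r_*}\mathcal C(r)\,dr .$$

We now use Theorem 1 of Arratia et al. (1989). If every event is independent of the family of its non-neighbours, then

$$\Big|\mathbb P\Big(\bigcap_iE_i^c\Big)-e^{-\sum_i\mathbb P(E_i)}\Big|\le\sum_{i\sim j}\mathbb P(E_i)\mathbb P(E_j)+\sum_{i\sim j,\ i\ne j}\mathbb P(E_i\cap E_j).$$

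By Lemma 5.9(b), we may apply this with $O(x^2)$ neighbours per window. The right side is then $O(x^2T^{-c})$.

By Lemma 5.4(c), applied to windows of length one, the gaps and end pieces reach the level $x+z$ with probability $O(H_0/H)+o(1)$. Letting $H\to\infty$ and using Lemma 5.9(c), we obtain

$$\mathbb P(\tilde\ell^*<x+z,\ N_M\le w)\longrightarrow\exp\Big(-e^{-z}\int_{r_{\rm lb}}^{r_*}\mathcal C(r)\,dr\Big)\,\mathbb P(N\le w).$$

Finally, we return to $\ell$. By (7) and Lemma 5.2(a) on a grid, $\max_\Theta\ell\ge\tilde\ell^*-o_{\mathbb P}(1)$. Conversely, fix $\tau>0$. By Lemmas 5.2(b), 5.4(a) and 5.5, the event that $\max_\Theta\ell\ge x+z+\tau$ but $\tilde\ell^*<x+z$ has probability at most $C\sqrt\eta e^{-z}+o(1)$. Letting $\eta\to0$ and $\tau\to0$ gives

$$\big(\max\nolimits_\Theta\ell-x,\ N_M\big)\Longrightarrow(G+\log\mathcal C_1,\ N),$$

with independent components. ∎

### 5.6 Level and Power

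**Proof of Theorem 2.** (a) Restrict the maximum over $\Theta$ to the edge between $e_1$ and $e_2$. By the preceding proof, the maximal log-likelihood ratio against $\mathbb P$ is at least $x-O_{\mathbb P}(1)$.

In the Admixture Model, this ratio is $\sum_m\log(1+\langle q,V_m\rangle)$, with bounded, centred i.i.d. vectors $V_m$. It is at most

$$\Big\langle q,\sum_mV_m\Big\rangle-c\sum_m\langle q,V_m\rangle^2 .$$

Project $q$ onto the span of the support of $V_1$ and maximize. The result is $O_{\mathbb P}(1)$.

(b) Theorem 1 covers the vertices. Let $q^0=(1-\varepsilon^0,\varepsilon^0)$ be interior. Under $\mathbb P_{q,r}$, the conditional law of the next two markers depends continuously on $(q,r)\in\Theta$ and on the current filter value in $[0,1]$.

This law never equals their law under $\mathbb P_{q^0,\infty}$. Equality would force $\gamma_m=\gamma_{m+1}=\varepsilon^0$ whenever both markers have $p_1\ne p_2$. But then $\gamma_m\in(0,1)$, and $\gamma_{m+1}$ takes different values for $X_m=0$ and $X_m=1$.

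By compactness, the conditional Hellinger affinity is at most $1-c$. Hence $\mathbb E_{q^0,\infty}(d\mathbb P_{q,r}/d\mathbb P_{q^0,\infty})^{1/2}\le e^{-cM}$, uniformly on $\Theta$. The rounding bound and Markov's inequality give $\Lambda\to-\infty$ in probability. ∎

**Proof of Theorem 3.** Choose $\eta$ with $\mathcal J\subset[r_{\rm lb},r_*]$. Put $c_*(r)=1$ at the countably many exceptional values of $r$, which we ignore below. Define

$$\mathcal K(r)=c_*(r)\int_0^\infty[(1+u)\log(1+u)-u]\,\kappa u^{-\kappa-1}du=\frac{\pi\,c_*(r)}{(\kappa-1)\sin(\pi(\kappa-1))}.\tag{15}$$

By Lemma 5.1, $\mathcal K$ is measurable and bounded away from $0$ and $\infty$ on $\mathcal J$.

The alternative is the point $\theta_r=(v,0)$ with $e^{\kappa v}=a/\mathcal K(r)$, in the window at $rT$. Enlarge $V$ so that $|v|\le V$ on $\mathcal J$. By Lemma 5.1(c) and (9), $F(\theta_r)\sim ax$. The variance is $O(x)$, so $\tilde\ell(\theta_r)/x\to a$ in $\tilde{\mathbb P}_{\theta_r}$-probability.

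The exceptional event in Lemma 5.2(a) has $\tilde{\mathbb P}_{\theta_r}$-probability at most $o(1)+e^{(a+1)x}M^{-c}$. It follows that

$$\mathbb E|L(\theta_r)-e^{\tilde\ell(\theta_r)}|\to0,$$

and that $\ell(\theta_r)/x\to a$ in probability under the alternative.

(a) Under the alternative, only $O_{\mathbb P}(M\varepsilon)=o_{\mathbb P}(\sqrt M)$ markers come from population 2. Resample them from population 1. Comparison with the resulting null data shows

$$\Lambda_0\le C\,\frac{(\sum(W_m-1))^2}{\sum(W_m-1)^2}=O_{\mathbb P}(1).$$

Hence $\Lambda\ge(a-o_{\mathbb P}(1))\log\log M$.

(b) Cover $T\mathcal J$ by windows of length one, and fix $a'\in(a,1)$. Let $\ell_r$ be the value at $\theta_r$ of the corresponding function from Lemma 5.9. Put $\bar L_r=e^{\ell_r}1\{\ell_r\le a'x\}$. By Lemma 5.9(a), $\mathbb E|L(\theta_r)-\bar L_r|\to0$, boundedly in $r$.

The covariance of $\bar L_r$ and $\bar L_{r'}$ is always $O(T^{a'})$. By Lemma 5.9(b), it is $O(T^{-8})$ when $|r-r'|>2x^2/T$. Let $\varsigma(r)$ be the sign of $\mathbb E_{q_M(r),r}\varphi_M-\mathbb E\varphi_M$. Then

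$$\operatorname{Var}\int_{\mathcal J}\varsigma(r)\bar L_r\,dr=O(x^2T^{a'-1})\to0 .$$

The integral in the theorem is at most $\mathbb E\big|\int_{\mathcal J}\varsigma(r)(L(\theta_r)-1)\,dr\big|$, which therefore tends to zero. ∎

## 6 Discussion

For two populations, the unadmixed individuals determine the asymptotic calibration of the likelihood ratio test. The calibration depends on the panel only through the Kesten exponent, as a function of $r$, at the two vertices. The growing critical value is not a defect of maximum likelihood: by Theorem 3, every test pays the same first-order price for not knowing a subcritical admixture time.

The results do not conflict with the consistency and central limit theorems of Heinzel (2025a), which concern interior ancestries. They are also purely asymptotic. Since $\log\log M$ grows very slowly, we do not claim that the Gumbel approximation is accurate at realistic panel sizes, or that the divergence explains rejections observed in real data.

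We have not determined the limit law for $K\ge3$, for unphased diploid data, or for arbitrary deterministic panels. The level in Theorem 2(b) is pointwise in $q$, and its uniformity over the simplex remains open.

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150.

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes.* Wadsworth.

Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift.*

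Buraczewski, D., Damek, E., Mikosch, T. and Zienkiewicz, J. (2013). Large deviations for solutions to stochastic recurrence equations under Kesten's condition. *Ann. Probab.* 41.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

Derrida, B. and Hilhorst, H. J. (1983). Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16.

Dette, H., Heinzel, C. S., Lange, Z. K. and Pfaffelhuber, P. (2026). Testing for single-population ancestry in the Admixture Model. arXiv:2606.01990.

Falush, D., Stephens, M. and Pritchard, J. K. (2003). Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. *Genetics* 164.

Gassiat, E. and Keribin, C. (2000). The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.* 4.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

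Hall, P. and Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. *J. Statist. Plann. Inference* 134.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer*, Vol. II.

Havret, B. (2019). Regular expansion for the characteristic exponent of a product of 2×2 random matrices. arXiv:1804.06166.

Heinzel, C. S. (2025a). Statistical test to compare the Linkage Model and the Admixture Model based on central limit results. arXiv:2509.12734.

Heinzel, C. S. (2025b). Consistency and central limit results for the maximum likelihood estimator in the Admixture Model. arXiv:2507.19564.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123.

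Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory Probab. Appl.* 10.

Pritchard, J. K., Stephens, M. and Donnelly, P. (2000). Inference of population structure using multilocus genotype data. *Genetics* 155.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.* 82.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Manuscript.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.
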